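\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cP}{\mathcal{P}}

\title{A Sharp Threshold for Spectral Clustering on Aggregated Laplacians\\ of Sparse Two-Community Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SCALC algorithm of Zhao, Wang and Li averages the squared regularized Laplacians of the layers of a network, adds a weighted covariate matrix, and applies $k$-means to the leading eigenvectors. We ask how many sparse layers it needs. We take $N$ nodes in two equal communities, $L\sim\gamma\log N$ assortative or disassortative layers with the same fixed expected degree $d$, one Gaussian covariate, a fixed regularizer $\tau>0$, and exact $k$-means.

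With zero covariate weight, the limiting error jumps from $1/2$ to $0$ at an explicit constant $\gamma_c$. Below $\gamma_c$, the leading eigenspace contains a vector concentrated on a single node. We also find the threshold and the limiting error for every fixed weight. The proposed data-driven weight has error $1/2$ below $\gamma_c$, with the possible exception of one value of $\gamma$, however strong the fixed covariate signal is. Above $\gamma_c$, its error is positive and increases with $\gamma$. Finally, let $d\to\infty$ with the per-layer signal-to-noise ratio $\kappa$ and the ratio $\tau/d$ fixed. Then $\gamma_c=O(d^{-2})$ if $\tau/d<\kappa$, while $\gamma_c$ has order $d^{-1}$ if $\tau/d>\kappa$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many networks are recorded several times on the same nodes. A contact study, for example, gives one graph for each time interval, often with covariates for the participants. The data are then adjacency matrices $W(1),\dots,W(L)\in\{0,1\}^{N\times N}$ and a covariate matrix $Y$. A single layer may be too sparse to reveal the communities, so the layers have to be combined.

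Averaging the adjacency matrices \cite{han} can cancel the signal when some layers are assortative and others are disassortative. Squaring each layer first prevents this. Lei and Lin \cite{leilin} sum the squared adjacency matrices and delete the diagonal. For expected degrees $d=O(1)$, they prove consistency when $Ld^2\gg\log(N+L)$. Computational limits for this problem are studied in \cite{lzz}, and information-theoretic limits with covariates in \cite{manandy,ghl}.

Zhao, Wang and Li \cite{zwl} normalize each layer by its degrees, square it, and keep the diagonal. Their method, spectral clustering on aggregated Laplacian and covariates (SCALC), extends the single-layer method of \cite{bvr}. It also inherits from \cite{bvr} the rule of choosing the covariate weight by minimizing the $k$-means loss. The consistency theorem in \cite{zwl} requires $d+\tau>3\log N$, where $\tau$ is the regularizer. The implementation takes $\tau$ to be the average degree, as is customary for one network \cite{qinrohe}. For layers of bounded degree, the theorem therefore does not cover the implemented algorithm. How many layers does SCALC need in this case, and do its two tuning rules make good choices?

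We answer these questions for two equal communities, $L\sim\gamma\log N$ layers with a common fixed expected degree, one Gaussian covariate, and exact $k$-means. There are three results.
\begin{enumerate}
\item For every fixed covariate weight, there is a sharp threshold in $\gamma$ (Theorem \ref{thm:threshold}). Above it we give the exact limiting error, which is zero when the weight is zero. Below it SCALC does no better than guessing. All nodes have the same expected degree here, so the mean of the diagonal is harmless. The failure comes from its largest fluctuations.
\item The data-driven weight fails below the zero-weight threshold $\gamma_c$, even when its search interval contains weights that outperform the covariate alone. Above $\gamma_c$, its limiting error is positive and increases with $\gamma$ (Theorem \ref{thm:tuning}). Two boundary values of $\gamma$ are excluded.
\item For large $d$, the constant $\gamma_c$ changes order as $\tau/d$ crosses the per-layer signal-to-noise ratio $\kappa$ (Theorem \ref{thm:tau}). If $\kappa<1$, the choice $\tau=d$ needs order $d$ times as many layers as $\tau=\kappa d/2$.
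\end{enumerate}
The guarantees in \cite{zwl,leilin} are sufficient conditions. We know of no earlier sharp threshold for an aggregate of squared sparse layers that keeps its diagonal, or of an earlier formula for the error of this tuning rule.

The closest probabilistic work concerns one random graph with average degree of order $\log N$ or less. There, nodes of large degree create outlying eigenvalues \cite{adk1,ty} with localized eigenvectors \cite{adk2}. We follow the strategy of \cite{adk2}, which is to build approximate eigenvectors around exceptional nodes and then separate their eigenvalues. For the separation we use a feature of squared Laplacians: an isolated edge affects only the diagonal. The effect of small dangling subgraphs on a single Laplacian, and its repair by regularization, is studied in \cite{zhangrohe}; see also \cite{josephyu,llv}.

Section \ref{sec:method} recalls the algorithm. Section \ref{sec:theory} gives the model and the results, and Section \ref{sec:disc} discusses their scope. All proofs are in the supplementary material at the end.

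\subsection{Notations}
We write $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ for the Euclidean or spectral norm. The $k$-th largest eigenvalue of a symmetric matrix $A$ is $\lambda_k(A)$. The identity matrix is $\Id$, the standard basis vectors are $e_i$, and $u=N^{-1/2}(1,\dots,1)^\top$. The standard normal upper tail is $Q$, with $Q(\infty)=0$. ``With high probability'' means with probability tending to one. Positive constants $c,C$ do not depend on $N$ and may change between lines.

\section{Spectral Clustering on the Aggregated Laplacian}\label{sec:method}

\subsection{The SCALC Algorithm}
We describe the method of \cite{zwl} for two communities and one covariate $Y\in\mathbb R^N$. Let $d_i(l)$ be the degree of node $i$ in layer $l$, and let $D(l)$ be the diagonal matrix of these degrees. Define
\[
\phi_l=(D(l)+\tau\Id)^{-1/2}W(l)(D(l)+\tau\Id)^{-1/2},\qquad
\psi=\frac1L\sum_{l=1}^L\phi_l^2,\qquad
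\Psi(a)=\psi+\frac aN YY^\top .
\]
The weight $\alpha$ of \cite{zwl} is $aL/N$. Each $\phi_l$ has nonnegative entries and norm at most one.

Let $\Xi\in\mathbb R^{N\times2}$ contain two leading orthonormal eigenvectors of $\Psi(a)$. SCALC divides the rows of $\Xi$ into two clusters so as to minimize the within-cluster sum of squares. We take an exact minimizer, write $\hat z\in\{\pm1\}^N$ for its labels, and write $\ell(a)$ for its loss. For true labels $z$, the mis-clustering rate is
\[
\Err(a)=\min_{\pm}\ \frac1N\,\#\{i:\hat z_i\ne\pm z_i\}.
\]

\subsection{Data-Driven Tuning Parameters}
The weight is selected by minimizing $\ell(a)$ between
\begin{equation}\label{eq:range}
a_{\min}=\frac{\lambda_2(\psi)-\lambda_3(\psi)}{\|Y\|^2/N}
\qquad\text{and}\qquad
a_{\max}=\frac{\lambda_1(\psi)}{\|Y\|^2/N}.
\end{equation}
We let $\hat a$ be any point of this interval with $\ell(\hat a)\le\ell(a_{\min})$. This includes a minimizer over any grid that contains $a_{\min}$. The suggested regularizer is the average degree $\hat\tau=(NL)^{-1}\sum_{i,l}d_i(l)$.

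\section{Theoretical Results}\label{sec:theory}

\subsection{Sparse Multilayer Stochastic Blockmodel with a Covariate}

\begin{definition}\label{def:model}
Fix $d,\tau,\delta,\gamma>0$ and $\varepsilon\in(0,1)$. Let $N\to\infty$ through multiples of four, with $L/\log N\to\gamma$. Let $z\in\{\pm1\}^N$ satisfy $\sum_iz_i=0$. Let $\varepsilon_1,\dots,\varepsilon_L\in[-1,1]$ be deterministic, with $L^{-1}\sum_l\varepsilon_l^2\to\varepsilon^2$. The layers are undirected and have no loops. All of the following variables are independent:
\[
W_{ij}(l)\sim\mathrm{Bernoulli}\Big(\frac dN(1+\varepsilon_lz_iz_j)\Big)\quad(i<j),
\qquad Y_i=\delta z_i+g_i\ \text{ with }\ g_i\sim N(0,1).
\]
\end{definition}

This model is assumed throughout. Its network part is the two-community, equal-degree model in which \cite{zwl} compare their algorithms, taken at bounded degree. The signs of the $\varepsilon_l$ are arbitrary. The covariate is Gaussian, as in their simulations.

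Write $V$ for the diagonal part of $\psi$. Its entries are
\[
v_i=\frac1L\sum_{l=1}^L\xi_i(l),\qquad
\xi_i(l)=\frac1{d_i(l)+\tau}\sum_{j}\frac{W_{ij}(l)}{d_j(l)+\tau}.
\]
Let $D,D_1,D_2,\dots$ be independent Poisson$(d)$ variables. The limit in law of $\xi_i(l)$, its mean, and its Cram\'er transform are
\[
\xi=\frac1{D+\tau}\sum_{j=1}^{D}\frac1{1+D_j+\tau},\qquad m=\E\xi,\qquad
I(x)=\sup_{s}\{sx-\Lambda(s)\},\quad \Lambda(s)=\log\E e^{s\xi}.
\]
The essential supremum of $\xi$ is $1/(1+\tau)$, and it is not an atom. Hence $I$ is a continuous increasing bijection from $[m,1/(1+\tau))$ to $[0,\infty)$, and $I=\infty$ to the right of this interval. Let $x_\gamma>m$ solve
\[
I(x_\gamma)=1/\gamma .
\]
The off-diagonal part of $\psi$ is described by two further constants,
\[
\theta_0=d^2\,\E\Big[\frac1{D+2+\tau}\Big]\Big(\E\frac1{\sqrt{D+1+\tau}}\Big)^2,\qquad \theta=\varepsilon^2\theta_0 .
\]

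\subsection{SCALC: Localization and the Sharp Threshold}
Proposition \ref{prop:off} treats the off-diagonal part of $\psi$, and Proposition \ref{prop:diag} treats its diagonal. Proposition \ref{prop:local} describes the eigenvectors created by the largest diagonal entries. Together they give the mis-clustering rate in Theorem \ref{thm:threshold}.

\begin{proposition}\label{prop:off}
There are deterministic $\theta_{0,N}\to\theta_0$ and $\theta_N\to\theta$ such that, with high probability,
\begin{equation}\label{eq:off}
\big\|\psi-V-\theta_{0,N}uu^\top-\theta_Nzz^\top/N\big\|\le L^{-1/15}.
\end{equation}
\end{proposition}

The exponent is not optimized, since any negative power of $L$ is enough below. The matrix Hoeffding inequality would give only a constant when $L$ has order $\log N$.

\begin{proposition}\label{prop:diag}
In probability, $N^{-1}\sum_i(v_i-m)^2(1+g_i^2)\to0$, and the two largest of $v_1,\dots,v_N$ both tend to $x_\gamma$.
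\end{proposition}

Thus $u$ and $z$ are approximate eigenvectors of $\psi$, with eigenvalues $m+\theta_0$ and $m+\theta$. They compete with eigenvalues near $x_\gamma$ that come from a few exceptional nodes. To determine the output of $k$-means, we need to know whether the leading such eigenvector sits on one node or is shared among many.

\begin{proposition}\label{prop:local}
For every $\rho>0$ there is $\eta\in(0,x_\gamma-m)$ such that the following holds with probability at least $1-\rho-o(1)$. The set of peaks $\cP=\{i:v_i>x_\gamma-\eta\}$ has between $2$ and $N^{1/10}$ elements. There are unit vectors $w_i$ with disjoint supports and numbers $\nu_i$, for $i\in\cP$, such that:
\begin{enumerate}
\item[(i)] $\max_{i\in\cP}(\|w_i-e_i\|+|\nu_i-v_i|)\le CL^{-1/15}$;
\item[(ii)] $\big\|\sum_{i\in\cP}(\Psi(a)-\nu_i\Id)w_iw_i^\top\big\|\le(1+a)L^{-12}$ for all $a\ge0$;
\item[(iii)] the two largest of the $\nu_i$ differ by more than $L^{-8}$.
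\end{enumerate}
\end{proposition}

The covariate acts in the plane spanned by $z$ and $g$. Define
\begin{equation}\label{eq:mu}
\mu(a)=\lambda_1\begin{pmatrix}\theta+a\delta^2&a\delta\\ a\delta&a\end{pmatrix},\qquad
r(a)=\frac{\delta\,\mu(a)}{\mu(a)-\theta},\qquad r(0)=\infty .
\end{equation}
For $a>0$, the leading eigenvector of this matrix is proportional to $(r(a),1)$. The function $\mu$ increases strictly from $\theta$ to $\infty$, so $r$ decreases strictly from $\infty$ to $\delta$. With the convention $1/\infty=0$, put
\[
\gamma_c(a)=\frac1{I\big(m+\min\{\theta_0,\mu(a)\}\big)},\qquad
\gamma_c=\gamma_c(0)=\frac1{I(m+\theta)},\qquad
\gamma_0=\frac1{I(m+\theta_0)} .
\]
Then $\gamma_0\le\gamma_c(a)\le\gamma_c<\infty$.

\begin{theorem}\label{thm:threshold}
Under Definition \ref{def:model}, fix $a\ge0$. The following limits hold in probability.
\begin{enumerate}
\item[(i)] If $\gamma>\gamma_c(a)$, then $\Err(a)\to Q(r(a))$.
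\item[(ii)] If $\gamma<\gamma_c(a)$, then $\Err(a)\to1/2$. Moreover, $\max_i\|\Xi^\top e_i\|\to1$, and the fraction of nodes in the smaller estimated cluster tends to zero.
\end{enumerate}
In particular, $\Err(0)$ tends to $0$ if $\gamma>\gamma_c$ and to $1/2$ if $\gamma<\gamma_c$.
\end{theorem}

A positive weight can lower the number of layers needed, at the price of a positive error. No fixed weight lowers the threshold below $\gamma_0$.

\begin{remark}
The threshold $\gamma_c$ is positive exactly when $m+\theta<1/(1+\tau)$. This holds, for example, if $\tau\ge d$ and $d\varepsilon^2\le1$. To see this, let $y=\E(D+1+\tau)^{-1}<1/(1+\tau)$. Then $dy=\E[D/(D+\tau)]$ and $m=dy^2$. Jensen's inequality gives $dy\le1/2$ and $\theta_0\le d^2y^2$. Hence $m+\theta\le2m\le y$.
\end{remark}

\begin{remark}\label{rem:hollow}
The failure is not caused by a lack of information. By Proposition \ref{prop:off}, the same algorithm applied to $\psi-V$ is consistent for every $\gamma>0$. Degree normalization therefore does not replace the diagonal deletion of \cite{leilin}.
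\end{remark}

\subsection{SCALC: Tuning Parameters}
We first consider the data-driven weight.

\begin{theorem}\label{thm:tuning}
Under Definition \ref{def:model}, the following limits hold in probability.
\begin{enumerate}
\item[(i)] If $\gamma<\gamma_c$ and $\gamma\ne\gamma_0$, then $\Err(\hat a)\to1/2$.
\item[(ii)] If $\gamma>\gamma_c$, then
\[
\hat a\to a_\gamma=\frac{m+\theta-x_\gamma}{1+\delta^2},\qquad \Err(\hat a)\to Q(r(a_\gamma)).
\]
The last limit is positive and strictly increasing in $\gamma$.
\end{enumerate}
\end{theorem}

Part (i) holds for every fixed $\delta$, although the sign of $Y_i$ alone has error $Q(\delta)$. When $\gamma_0<\gamma<\gamma_c$, the interval \eqref{eq:range} does contain good weights. Indeed, $a_{\max}\to\bar a=(m+\theta_0)/(1+\delta^2)$ and $\mu(\bar a)>\theta_0$. So weights near $\bar a$ have limiting error below $Q(\delta)$. The rule rejects them because an eigenvector concentrated on one node has almost no $k$-means loss.

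Part (ii) has a different cause. More layers widen the eigengap of $\psi$. This raises $a_{\min}$ and forces more covariate noise into the eigenvector.

We next consider the regularizer. Theorems \ref{thm:threshold} and \ref{thm:tuning} also hold for the empirical choice $\hat\tau$, with all constants evaluated at $\tau=d$; see Section \ref{sec:pfmain}. The next theorem concerns the constant $\gamma_c$, so its limits are taken after $N\to\infty$.

\begin{theorem}\label{thm:tau}
Let $H(k)=k\log k-k+1$. In (i)--(iii), let $d\to\infty$ with $\kappa=d\varepsilon^2>0$ fixed.
\begin{enumerate}
\item[(i)] If $\tau$ is fixed, then $\liminf\gamma_c\ge1/\{2\kappa(1+\tau)^2\}$.
\item[(ii)] If $\tau=td$ for a fixed $t\in(0,\kappa)$, then $\gamma_c=O(d^{-2})$. This order is exact if $\kappa<3$.
\item[(iii)] If $\tau=td$ for a fixed $t>\kappa$, then $d\,\gamma_c\to1/H\big(t(1+\kappa)/(t-\kappa)\big)$.
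\item[(iv)] If instead $d\to0$ with $\varepsilon$ and $\tau$ fixed, then $d^3\gamma_c\to2(2+\tau)^2/\{(1+\tau)^2\varepsilon^4\}$.
\end{enumerate}
\end{theorem}

The first three regimes reflect two ways of producing a large diagonal entry. A node may have neighbors of unusually small degree, and regularization suppresses this effect. Or the node may itself have an unusually large degree, which multiplies its entry by at most about $1+\tau/d$. The community eigenvalue is about $1+\kappa$ times the typical entry. So large degree alone is enough precisely when $\tau/d>\kappa$.

The choice $\tau=d$ falls in regime (iii) exactly when $\kappa<1$. If $|\varepsilon_l|=\varepsilon$ for all $l$, this means that each layer is below the Kesten--Stigum threshold, where no single layer allows recovery \cite{mns}. Part (iv) should be compared with the bound of \cite{leilin} for their diagonal-deleted method, which requires $\gamma$ of order $d^{-2}$ rather than $d^{-3}$ for a small error.

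\section{Discussion}\label{sec:disc}
In the model of Definition \ref{def:model}, the number of layers that SCALC needs is set by the large deviations of one diagonal entry. The analysis suggests three changes to the method. The diagonal should be deleted. If it is kept and the layers are individually weak, a regularizer below the average degree can save many layers when $d$ is large. The search for the covariate weight should include zero and guard against very small clusters.

Our results are asymptotic, and we have run no numerical experiments. They do not conflict with the theorems of \cite{zwl}, whose assumptions exclude this regime. They concern exact $k$-means, and a local search may return another partition. We have not treated the threshold values themselves, more than two communities, or unequal expected degrees. In the last case the mean of the diagonal also varies between communities.

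\appendix
\section{Supplementary Material: Proofs}

We use the standard branching process approximation of a sparse blockmodel; see, for example, \cite{mns}. In one layer, the unlabeled neighborhoods of radius two of any three distinct nodes converge jointly, in total variation, to independent Poisson$(d)$ Galton--Watson trees cut at depth two. The convergence is uniform in the nodes and in $\varepsilon_l$. We call this \emph{local convergence}.

\subsection{Proof of Proposition \ref{prop:off}}

\begin{lemma}[Bilu and Linial {\cite[Lemma 3.3]{bl}}]\label{lem:bl}
Let $A$ be a real symmetric matrix with zero diagonal whose rows have $\ell_1$ norm at most $M$. Let $0<\beta\le M$. If $|\mathbf 1_S^\top A\mathbf 1_T|\le\beta\sqrt{|S||T|}$ for all disjoint sets $S,T$, then $\|A\|\le C\beta\{1+\log(M/\beta)\}$ for an absolute constant $C$.
\end{lemma}

By symmetry, $\E\psi_{ij}=(\theta_{0,N}+\theta_Nz_iz_j)/N$ for $i\ne j$ and some numbers $\theta_{0,N},\theta_N$. The expected number of paths $i,k,j$ in layer $l$ is $d^2\{1+\varepsilon_l^2z_iz_j+O(1/N)\}/N$. Given such a path, the degrees of $i,k,j$ converge to $D_1+1,D_2+2,D_3+1$. Hence $\theta_{0,N}\to\theta_0$ and $\theta_N\to\theta$. The matrix in \eqref{eq:off} differs by $O(1/N)$ in norm from $A=\psi-V-\E(\psi-V)$.

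Let $\omega_i(l)$ count the nodes within distance two of $i$ in layer $l$. Domination by a branching process with $\mathrm{Bin}(N,2d/N)$ offspring gives $\E e^{\omega_i(l)}\le C$. So there is a constant $C_0$ such that, with high probability,
\begin{equation}\label{eq:deg}
\sum_l\omega_i(l)\le C_0L\qquad\text{for all }i.
\end{equation}
The entries of $\phi_l^2$ lie in $[0,1]$. On \eqref{eq:deg}, the rows of $A$ therefore have bounded $\ell_1$ norm. Put $\beta=L^{-1/14}$. By Lemma \ref{lem:bl}, it suffices to show that, with high probability,
\begin{equation}\label{eq:disc}
|\mathbf 1_S^\top A\mathbf 1_T|\le C\beta\sqrt{st}\qquad\text{for all disjoint }S,T\text{ with }s=|S|\le t=|T| .
\end{equation}
If $s\le\beta^2t$, this follows from the bound on the rows. Two cases remain.

\emph{Small sets: $t\le\beta^5N$.} Let $R_l$ be the set of nodes outside $S$ within distance two of $S$ in layer $l$, and let $t_l=|T\cap R_l|$. Since $\|\phi_l^2\|\le1$,
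\[
0\le\mathbf 1_S^\top\psi\mathbf 1_T\le\frac1L\sum_l\sqrt{st_l}\le\Big(\frac sL\sum_lt_l\Big)^{1/2}.
\]
Condition on the sizes of the intersections of each $R_l$ with the two communities. These intersections are then independent uniform subsets of the communities with $S$ removed. On \eqref{eq:deg} their sizes sum to at most $C_0Ls$. For any such sizes, $\sum_lt_l$ is a sum of independent hypergeometric variables with total mean at most $4C_0Lst/N$. Chernoff's bound applies to sampling without replacement \cite{hoeffding}. It bounds the conditional probability that $\sum_lt_l\ge\beta^2Lt$ by
\[
\Big(\frac{4eC_0s}{\beta^2N}\Big)^{\beta^2Lt}\le(t/N)^{\beta^2Lt/2}.
\]
There are at most $(eN/t)^{2t}$ pairs $(S,T)$ for each $t$, and $\beta^2L\to\infty$. By a union bound, with high probability $\mathbf 1_S^\top\psi\mathbf 1_T\le\beta\sqrt{st}$ for all small pairs. Its expectation is at most $Cst/N\le C\beta\sqrt{st}$. This gives \eqref{eq:disc}.

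\emph{Large sets: $t>\beta^5N$ and $s>\beta^2t$.} Fix $x,y\in[0,1]^N$ and one layer, and drop the index $l$. We claim that adding an edge $ij$ changes $x^\top\phi^2y=\sum_k(\phi x)_k(\phi y)_k$ by at most $6$. We always have $0\le(\phi x)_k\le\sqrt{d_k}$. In terms of the old degrees, $(\phi x)_i$ changes by at most $(d_i+1)^{-1/2}$, and similarly for $j$. So the terms $k=i,j$ change by at most $2$ each. For any other $k$, the change in $(\phi x)_k$ is at most the sum of $\frac12d_k^{-1/2}d_p^{-3/2}$ over those $p\in\{i,j\}$ adjacent to $k$. These terms change by at most $2$ in total, which proves the claim.

Expose the potential edges of all layers one at a time. The Doob martingale of $L\mathbf 1_S^\top\psi\mathbf 1_T$ has increments at most $6$ and total conditional variance at most $36dNL$. Freedman's inequality \cite{freedman} gives
\[
\P\big(L|\mathbf 1_S^\top A\mathbf 1_T|\ge q\big)\le2\exp\{-q^2/(72dNL+4q)\}.
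\]
Take $q=CN\sqrt L$ with $C$ large, and sum over at most $3^N$ pairs. With high probability, $|\mathbf 1_S^\top A\mathbf 1_T|\le C\beta^7N$ for all of them. Large pairs have $\sqrt{st}\ge\beta^6N$, so \eqref{eq:disc} follows. \qed

\subsection{Proof of Proposition \ref{prop:diag}}
Local convergence and independence of the layers give $\E(v_i-m)^2\le1/L+o(1)$. The first claim follows because $g$ is independent of the layers.

Let $s_\gamma>0$ solve $\Lambda'(s_\gamma)=x_\gamma$, so that $s_\gamma x_\gamma-\Lambda(s_\gamma)=1/\gamma$. Let $\P_i$ be the law with density proportional to $\exp(s_\gamma Lv_i)$ with respect to $\P$. By local convergence, the normalizing constant is $\exp\{L\Lambda(s_\gamma)+o(L)\}$. Hence, for fixed $x$ and every event $F$,
\begin{equation}\label{eq:tilt}
\P(\{v_i>x\}\cap F)\le N^{-1+\gamma s_\gamma(x_\gamma-x)+o(1)}\,\P_i(F).
\end{equation}
A union bound shows that $\max_iv_i\le x$ with high probability whenever $x>x_\gamma$.

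Now fix $x\in(m,x_\gamma)$ and put $n=N/2$. Let $\pi_l$ be the empirical distribution of $\{\xi_i(l):z_i=1\}$, and condition on $\pi_1,\dots,\pi_L$. The values are then assigned to these $n$ nodes by independent uniform permutations. Let $p$ be the conditional probability that $v_i>x$ for one such node.

By local convergence for pairs of nodes, $L^{-1}\sum_l\log\int e^{sy}\pi_l(dy)\to\Lambda(s)$ in probability for each $s$. Every subsequence has a further subsequence along which this holds almost surely for rational $s$, and then for all $s$ by convexity. Since $\Lambda$ is finite and differentiable, the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{dz} gives $L^{-1}\log p\to-I(x)$ in probability. As $I(x)<1/\gamma$, we get $np\to\infty$.

For two distinct nodes, the law of their two positions in a uniform permutation is at most $n/(n-1)$ times the product law. So the conditional probability that both have $v_i>x$ is at most $\{n/(n-1)\}^Lp^2=(1+o(1))p^2$. By Chebyshev's inequality, the number of nodes with $v_i>x$ tends to infinity in probability. \qed

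\subsection{Proof of Proposition \ref{prop:local}}
Fix an integer $k_0\ge2/\rho$. Put
\[
\sigma=\min\{1/(6k_0),(x_\gamma-m)/3\},\qquad b=(1+\tau)^{-2},\qquad c_1=de^{-3d}.
\]

\emph{Step 1: independent signs on the diagonal.} Fix a partition of each community into pairs $\{j,\bar j\}$. Call a pair \emph{free} in layer $l$ if one of its nodes is isolated and the other lies in a component with exactly two nodes. Let $n_j$ be the number of layers in which $\{j,\bar j\}$ is free. Let $\chi_j=-\chi_{\bar j}$ be the number of these layers in which $\bar j$ is isolated, minus the number in which $j$ is isolated.

Consider exchanging the two nodes of a pair in one layer where it is free. This preserves the probability of the configuration and the list of free pairs in each layer. It reverses the roles of these two nodes and of no others, and different exchanges commute. Let $\mathcal F$ record the orbit of the configuration under all such exchanges. Given $\mathcal F$, the variables $\chi_j$, one for each pair, are independent, and $\chi_j$ is a sum of $n_j$ independent uniform signs.

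A two-node component contributes $b$ to two diagonal entries of $\phi_l^2$ and nothing else. So the off-diagonal part of $\psi$ is determined by $\mathcal F$, and $\psi$ is determined by $(\mathcal F,\chi)$. Increasing $\chi_j$ by $2$ raises $v_j$ by $b/L$, lowers $v_{\bar j}$ by $b/L$, and changes no other entry.

\emph{Step 2: the surroundings of a peak.} Let $\Gamma$ be the graph of nonzero off-diagonal entries of $\psi$. Let $U_i$ be the ball of radius $200$ around $i$ in $\Gamma$. Let $\Gamma^+$ be $\Gamma$ with all edges $j\bar j$ added. Call $i$ \emph{regular} if:
\begin{enumerate}
\item[(R1)] $i$ has a neighbor in $\Gamma$;
\item[(R2)] $U_i$ contains no pair $\{j,\bar j\}$;
\item[(R3)] every $j\ne i$ within distance $402$ of $i$ in $\Gamma^+$ has $v_j\le m+\sigma$;
\item[(R4)] every neighbor $j\ne\bar i$ of $i$ in $\Gamma$ has $n_j\ge c_1L$ and $|\chi_j|\le\sigma c_1L$.
\end{enumerate}
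We claim that $\P_i(i\text{ is not regular})\le N^{-c_2}$ for some $c_2>0$ and all large $N$.

Under $\P_i$ the layers are independent, and each has density between $e^{-s_\gamma}$ and $e^{s_\gamma}$ with respect to its original law. In particular, any $k$ specified edges in specified layers are all present with probability at most $(C/N)^k$. Each layer has a node at distance two from $i$ with probability at least $c$. So (R1) fails with probability at most $e^{-cL}$.

If (R2) fails, the union of the layers contains a tree with $1\le k\le800$ edges through $i$ and both nodes of some pair. Its vertices can be chosen in $O(N^{k-1})$ ways, and the layers of its edges in $L^k$ ways. This event has probability at most $N^{-1+o(1)}$.

A node $j$ violating (R3) or (R4) is the end of a self-avoiding path from $i$ of length at most $804$, made of layer edges and pairing edges. The expected number of such paths is $O(L^{804})$. Fix one path and discard the layers that it uses. This changes $Lv_j$, $n_j$ and $\chi_j$ by $O(1)$, and the other layers are independent of the presence of the path.

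By local convergence, the tilt at $i$ does not change the limiting law of the neighborhoods of other nodes. Thus the mean of $\xi_j(l)$ tends to $m$. If $j\ne\bar i$, each of the two ways for $\{j,\bar j\}$ to be free has probability tending to $e^{-d}\cdot de^{-2d}=c_1$. By Hoeffding's inequality, a violation at $j$ has probability at most $Ce^{-cL}$ given the path. Summing over paths proves the claim.

Choose $\eta\le\sigma$ with $\gamma s_\gamma\eta<\min\{c_2,1/10\}$. Let $\mathcal E$ be the event on which:
\begin{itemize}
\item the bound \eqref{eq:off} holds;
\item $\Gamma$ has maximum degree at most $C_0L$, and each nonzero off-diagonal entry of $\psi$ is at least $L^{-1}(C_0L+\tau)^{-2}$;
\item $2\le|\cP|\le N^{1/10}$, and every peak is regular.
\end{itemize}
Propositions \ref{prop:off} and \ref{prop:diag}, together with \eqref{eq:deg} and \eqref{eq:tilt}, give $\P(\mathcal E)\to1$. The event $\mathcal E$ is determined by $(\mathcal F,\chi)$. On $\mathcal E$, condition (R3) shows that distinct peaks are at distance more than $402$ in $\Gamma^+$.

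\emph{Step 3: local eigenvectors.} Work on $\mathcal E$. For $i\in\cP$, let $\nu_i$ be the largest eigenvalue of the principal submatrix of $\psi$ on $U_i$. Let $w_i$ be a corresponding nonnegative unit eigenvector, extended by zero. Since $|U_i|=O(L^{200})$, \eqref{eq:off} shows that the off-diagonal part $A_i$ of this submatrix has norm at most $2L^{-1/15}$. By (R3), the entry $v_i$ exceeds its other diagonal entries by at least $(x_\gamma-m)/3$. Weyl's inequality gives $|\nu_i-v_i|\le2L^{-1/15}$.

Let $\Pi_k$ project onto the nodes of $U_i$ at distance at least $k$ from $i$ in $\Gamma$. For $k\ge1$, the eigenvalue equation gives
\[
(\nu_i\Id-V)\Pi_kw_i=\Pi_kA_i\Pi_{k-1}w_i,
\qquad\text{so}\qquad \|\Pi_kw_i\|\le(CL^{-1/15})^k .
\]
The case $k=1$ completes the proof of (i).

The vector $(\psi-\nu_i\Id)w_i$ is supported at distance $201$ from $i$, where it equals $\psi\Pi_{200}w_i$. Its norm is therefore at most $L^{-13}$. These vectors have disjoint supports for different peaks, which proves (ii) for $a=0$. The union of the balls $U_i$ has at most $N^{1/10+o(1)}$ nodes. With high probability, $\max_j|Y_j|\le\log N$ and $\|Y\|\le C\sqrt N$. Then $YY^\top/N$ has norm at most $N^{-1/3}$ on vectors supported in this union, and (ii) follows for all $a$.

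\emph{Step 4: the gap.} Fix $\mathcal F$. Let $\mathcal T$ be the set of values of $\chi$ for which $\mathcal E$ holds and (iii) fails. For $\chi\in\mathcal T$, let $i$ be the peak with the largest $\nu_i$, with ties broken by index. Let $j$ be its neighbor in $\Gamma$ of smallest index. For $1\le k\le k_0$, obtain $T_k\chi$ by increasing $\chi_j$ by $2k$.

By (R2), $\bar j\notin U_i$, and in particular $j\ne\bar i$. By (R3), neither $j$ nor $\bar j$ becomes a peak, and neither lies in the ball of another peak. So $T_k$ changes neither $\cP$ nor the local eigenvalues of the other peaks.

The estimate $w_i(i)\ge1/2$ from Step 3 persists through these changes, which have size $O(1/L)$. By nonnegativity, $\nu_iw_i(j)\ge\psi_{ji}w_i(i)$. Since $\nu_i\le1$, this gives $w_i(j)\ge cL^{-3}$. By the Rayleigh principle, each increase of $\chi_j$ by $2$ raises $\nu_i$ by at least
\[
(b/L)\,w_i(j)^2\ge cL^{-7}>L^{-8}.
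\]
Hence in $T_k\chi$ the node $i$ is the unique maximizer of $\nu_i$ among the peaks, and $T_k\chi\notin\mathcal T$.

It follows that $(\chi,k)\mapsto T_k\chi$ is injective on $\mathcal T\times[k_0]$. Indeed, the image determines $i$, and hence $j$. If $T_k\chi=T_{k'}\chi'$ with $k>k'$, then $\chi'=T_{k-k'}\chi\notin\mathcal T$, a contradiction. If $k=k'$, then $\chi=\chi'$.

For a sum of $n_j$ uniform signs, the probabilities of the values $y+2$ and $y$ have ratio $(n_j-y)/(n_j+y+2)$. By (R4), this ratio is at least $1-3\sigma$ at each of the $k$ steps, for large $N$. So $\P(T_k\chi\mid\mathcal F)\ge\frac12\P(\chi\mid\mathcal F)$. Summing over $\chi$ and $k$ gives
\[
\frac{k_0}2\,\P(\mathcal T\mid\mathcal F)\le1 .
\]
Thus $\P(\mathcal T\mid\mathcal F)\le\rho$, which proves (iii). \qed

\subsection{Proofs of Theorems \ref{thm:threshold} and \ref{thm:tuning}}\label{sec:pfmain}
For a partition $(S,S^c)$ into nonempty sets, let $h_S$ be a unit vector that is constant on each part and orthogonal to $u$. Its $k$-means loss is
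\begin{equation}\label{eq:loss}
2-\|\Xi^\top u\|^2-\|\Xi^\top h_S\|^2 .
\end{equation}
So SCALC maximizes the \emph{gain} $\|\Xi^\top h_S\|^2$, which is at most one.

We first treat $k$-means in one dimension. The convergence argument is Pollard's \cite{pollard}. Uniqueness of the optimal centers for location mixtures is studied in \cite{ys}; we include a proof for our case. For $r\in(0,\infty)$, let
\[
f_r=\frac{rz+g}{\sqrt{N(1+r^2)}},\qquad G(r)=\frac{(\E|r+g_1|)^2}{1+r^2},
\]
and set $f_\infty=z/\sqrt N$ and $G(\infty)=1$.

\begin{lemma}\label{lem:kmeans}
The function $G$ is strictly increasing on $(0,\infty]$. Suppose that the empirical law of $(z_i,g_i)$ converges in quadratic Wasserstein distance to that of a uniform sign and an independent standard normal. Then $\max_S\langle f_r,h_S\rangle^2\to G(r)$. Any sequence of partitions attaining this limit has mis-clustering rate tending to $Q(r)$.
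\end{lemma}

\begin{proof}
Let $\varphi$ be the normal density and $p=\P(|g_1|<r)$. Then $\E|r+g_1|=rp+2\varphi(r)$, with derivative $p$. So $G'(r)$ has the sign of $p-2r\varphi(r)$, which is positive. Also $G(r)\to1$ as $r\to\infty$.

For finite $r$, let $X$ be the equal mixture of $N(r,1)$ and $N(-r,1)$. We show that its optimal centers are uniquely $\pm\E|X|$. The logarithmic derivative of the density of $|X|$ is $r\tanh(ry)-y$. This function is concave on $[0,\infty)$ and vanishes at zero. So the density increases up to its mode and is log-concave afterwards. Its hazard rate $\mathfrak h$ is therefore nondecreasing.

Let $F$ be the distribution function of $|X|$, and let $M(y)=\E(|X|-y\mid|X|>y)$. The best two centers with midpoint $y\ge0$ have loss
\[
\Var|X-y|=1+r^2+y^2-\big(\E\max\{|X|,y\}\big)^2 .
\]
Its derivative is $2\{1-F(y)\}\{y-F(y)M(y)\}$. This is positive for $y>0$, because $M(y)\le1/\mathfrak h(y)$ and $F(y)<y\,\mathfrak h(y)$. So the optimal midpoint is zero. For $r=\infty$, the optimal centers of a uniform sign are clearly $\pm1$.

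The $k$-means loss of the entries of $f_r$ is $\|f_r\|^2-\langle f_r,u\rangle^2-\langle f_r,h_S\rangle^2$. For any fixed centers, the root mean squared distance to the nearer center is $1$-Lipschitz in Wasserstein distance. So the minimum loss tends to $1-G(r)$. By uniqueness, the centers of asymptotically optimal partitions of $\sqrt Nf_r$ tend to $\pm\sqrt{G(r)}$. The limit law has no atom at zero. Such partitions must therefore agree with the signs of $f_r$ outside $o(N)$ nodes, and these signs have limiting error $Q(r)$.
\end{proof}

Fix $\rho>0$. With probability at least $1-\rho-o(1)$, the conclusions of the three propositions and the hypothesis of Lemma \ref{lem:kmeans} hold, with deterministic bounds on all $o(1)$ terms, and $\max_i|g_i|\le\log N$. We argue deterministically on these events. Since $\rho$ is arbitrary, the limits that we obtain hold in probability. We allow any sequence of weights $a_N\to a\in[0,\infty)$, even one that depends on the data. Write $f=f_{r(a)}$.

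\emph{The spectrum.} Let $\Pi$ be the coordinate projection onto $\cP$. The vectors $u$, $z/\sqrt N$ and $g/\sqrt N$ are asymptotically orthonormal. Both $\Pi$ and $V-m\Id$ map them to vectors of norm $o(1)$. By \eqref{eq:off}, $\Psi(a_N)$ is thus within $o(1)$ in norm of an orthogonal direct sum of four blocks:
\begin{enumerate}
\item[(B1)] the diagonal matrix with entries $v_i$, $i\in\cP$, on the range of $\Pi$;
\item[(B2)] the eigenvalue $m+\theta_0$, with eigenvector $u+o(1)$;
\item[(B3)] the eigenvalue $m+\mu(a)$, with eigenvector $f+o(1)$;
\item[(B4)] a block of norm at most $\max\{x_\gamma-\eta,\ m+\theta/(1+\delta^2)\}$.
\end{enumerate}
For (B4), the smaller eigenvalue of the matrix in \eqref{eq:mu} is at most its Rayleigh quotient at $(1,-\delta)$, which is $\theta/(1+\delta^2)$.

By Proposition \ref{prop:diag}, $\lambda_2(\Psi(a_N))\ge\max\{x_\gamma,m+\theta\}-o(1)$. This exceeds the norm of (B4) by a constant. So the columns of $\Xi$ have component $o(1)$ in (B4).

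\emph{Partitions with two large parts.} Suppose that $\gamma<\gamma_c$, and that both parts of a partition have at least $cN$ nodes. Then $\|\Pi h_S\|\to0$ and $h_S\perp u$. The gain is therefore at most $\langle f,h_S\rangle^2+o(1)\le G(r(a))+o(1)$. If $a>0$, then $G(r(a))<1$. If $a=0$, then $m+\mu(a)<x_\gamma$, so $\Xi$ also has component $o(1)$ in (B3) and the gain tends to zero. Passing to subsequences, we conclude:
\begin{equation}\label{eq:small}
\text{if $\gamma<\gamma_c$ and the gain tends to $1$, then one cluster has $o(N)$ nodes.}
\end{equation}
The communities have equal size, so in that case the error tends to $1/2$.

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
(i) Here $x_\gamma<m+\min\{\theta_0,\mu(a)\}$. The blocks (B2) and (B3) lead the spectrum by a constant gap, so $\|\Xi\Xi^\top-uu^\top-ff^\top\|\to0$. The gain is $\langle f,h_S\rangle^2+o(1)$, uniformly in $S$. Lemma \ref{lem:kmeans} and \eqref{eq:loss} give
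\begin{equation}\label{eq:above}
\Err(a_N)\to Q(r(a)),\qquad \ell(a_N)\to1-G(r(a)).
\end{equation}

(ii) Here $x_\gamma>m+\min\{\theta_0,\mu(a)\}$. Let $\nu_{(1)}>\nu_{(2)}$ be the two largest local eigenvalues, and let the peak $i$ attain the first. Both tend to $x_\gamma$. Put $\Pi'=\sum_{k\in\cP}w_kw_k^\top$. By Proposition \ref{prop:local}(ii), $\Psi(a_N)$ is within $O(L^{-12})$ of the orthogonal direct sum
\[
\sum_{k\in\cP}\nu_kw_kw_k^\top+(\Id-\Pi')\Psi(a_N)(\Id-\Pi').
\]
Since the $w_k$ have disjoint supports, Proposition \ref{prop:local}(i) gives $\|\Pi'-\Pi\|\to0$. So the second summand is within $o(1)$ of the sum of (B2)--(B4). Its second eigenvalue is at most $x_\gamma-c<\nu_{(2)}$. By Proposition \ref{prop:local}(iii),
\[
\lambda_3(\Psi(a_N))\le\nu_{(2)}+O(L^{-12})\le\nu_{(1)}-\tfrac12L^{-8}.
\]
As $\|(\Psi(a_N)-\nu_{(1)}\Id)w_i\|=O(L^{-12})$, we get $\|(\Id-\Xi\Xi^\top)w_i\|=O(L^{-4})$. Thus $\|\Xi^\top e_i\|\to1$. The partition that splits off node $i$ has $h_S=\pm e_i+o(1)$, so its gain tends to one. The optimal gain then also tends to one, and \eqref{eq:small} finishes the proof.
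\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tuning}]
The endpoint $a_{\max}$ is bounded. It is enough to consider subsequences along which $\hat a$ converges to some $a$.

(i) If $\gamma<\gamma_0$, then $\gamma<\gamma_c(a)$, and the proof of Theorem \ref{thm:threshold}(ii) applies to $\hat a$. Suppose instead that $\gamma_0<\gamma<\gamma_c$, which means $m+\theta<x_\gamma<m+\theta_0$. By (B1)--(B4) at weight zero, $\lambda_2(\psi)$ and $\lambda_3(\psi)$ both tend to $x_\gamma$. Hence $a_{\min}\to0$.

At the weight $a_{\min}$, the block (B2) leads by a constant gap, so $\|\Xi^\top u\|\to1$. The optimal gain tends to one by the proof of Theorem \ref{thm:threshold}(ii). So $\ell(\hat a)\le\ell(a_{\min})\to0$. By \eqref{eq:loss}, the optimal gain at $\hat a$ tends to one, and \eqref{eq:small} applies.

(ii) Now $\lambda_2(\psi)\to m+\theta$ and $\lambda_3(\psi)\to x_\gamma$. So $a_{\min}\to a_\gamma>0$, and $a\ge a_\gamma$. The limits \eqref{eq:above} apply to both $\hat a$ and $a_{\min}$. Since $1-G(r(\cdot))$ is strictly increasing, $\ell(\hat a)\le\ell(a_{\min})$ forces $a=a_\gamma$. Finally, $x_\gamma$ decreases strictly in $\gamma$, so $a_\gamma$ and $Q(r(a_\gamma))$ increase strictly.
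\end{proof}

\emph{The empirical regularizer.} By Chebyshev's inequality, $|\hat\tau-d|\le N^{-1/3}$ with high probability. Replacing $\tau=d$ by $\hat\tau$ then multiplies each $\phi_l$ on both sides by a diagonal matrix $\Id+O(N^{-1/3})$. This changes $\psi$ by $O(N^{-1/3})=o(L^{-12})$ in norm, which does not affect the arguments of this subsection.

\subsection{Proof of Theorem \ref{thm:tau}}
We estimate $I(m+\theta)=1/\gamma_c$. Constants in this proof do not depend on $d$. We use Chernoff's bound in the form
\begin{equation}\label{eq:chernoff}
I(x)\le-\log\P(\xi\ge x)\qquad(x\ge m).
\end{equation}

(i) Here $m\to0$ and $d\theta\to\kappa$. The event $\{D=1,D_1=0\}$ has probability $de^{-2d}$ and gives $\xi=b=(1+\tau)^{-2}$. So $I(b)\le2d$ for large $d$. Since $I$ is convex and $I(m)=0$,
\[
I(m+\theta)\le\frac{2d\,\theta}{b-m}\to2\kappa(1+\tau)^2 .
\]

For (ii) and (iii), put
\[
\zeta=d\xi\in[0,1/t],\qquad q(k)=\frac{k}{(k+t)(1+t)},\qquad x_0=\frac{1+\kappa}{(1+t)^2}.
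\]
Bounded convergence gives $d(m+\theta)\to x_0$. We claim that for every fixed $\eta>0$ there is $c>0$ such that, for large $d$,
\begin{equation}\label{eq:rare}
\P\{\zeta>q(D/d)+\eta\}\le e^{-cd^2}.
\end{equation}
If $D\le\eta t^2d$, then $\zeta\le\eta$ and the event does not occur. Otherwise it forces the average of the numbers $d/(1+D_j+td)$, $j\le D$, to exceed $(1+t)^{-1}+\eta$. Each of these is at most $1/t$. For a suitable $c'>0$, each is at most $(1+t)^{-1}+\eta/2$ when $D_j\ge(1-c')d$. So at least $\eta tD/2$ of the $D_j$ are below $(1-c')d$. Given $D$, this has probability at most $2^D\exp(-c'^2\eta t\,dD/4)$, which proves \eqref{eq:rare}.

(ii) Since $t<\kappa$, we can choose $\eta>0$ with $\sup q+3\eta<x_0$. Take $s=ctd^2$, with $c$ from \eqref{eq:rare}. Then $\E e^{s\zeta}\le e^{s(x_0-2\eta)}+1$. Hence $I(m+\theta)\ge\eta s$ for large $d$, and $\gamma_c=O(d^{-2})$.

If $\kappa<3$, then $t(1+\kappa)<4t\le(1+t)^2$, so $x_0<1/t$. Fix $k$ with $k/\{t(k+t)\}>x_0$. The event that $D=\lceil kd\rceil$ and $D_1=\dots=D_D=0$ has probability $e^{-O(d^2)}$. On it, $\xi\ge m+\theta$ for large $d$. By \eqref{eq:chernoff}, $I(m+\theta)=O(d^2)$.

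(iii) The equation $q(k)=x_0$ has the solution $k_*=t(1+\kappa)/(t-\kappa)>1$. For fixed $k>k_*$, the event $D=\lceil kd\rceil$ has probability $e^{-dH(k)+o(d)}$. Given this event, $\zeta\to q(k)>x_0$ in probability. Apply \eqref{eq:chernoff} and let $k\downarrow k_*$ to get $\limsup I(m+\theta)/d\le H(k_*)$.

For the lower bound, take $s=d\log(k_*)/q'(k_*)$. Concavity of $q$ gives $sq(D/d)\le sx_0+(D-k_*d)\log k_*$. Using \eqref{eq:rare} and $\E k_*^D=e^{d(k_*-1)}$,
\[
1\le\E e^{s\zeta}\le\exp\{s(x_0+\eta)-dH(k_*)\}+o(1).
\]
Thus $I(m+\theta)\ge dH(k_*)-s\eta-o(d)$. Since $s/d$ is constant and $\eta$ is arbitrary, (iii) follows.

(iv) As $d\to0$, we have $\Var\,\xi\sim d(1+\tau)^{-4}$ and $\theta\sim\varepsilon^2d^2/\{(1+\tau)(2+\tau)\}$. Since $0\le\xi\le1$, we have $\Lambda(s)-sm=\frac12s^2(1+O(s))\Var\,\xi$ for $0\le s\le1$, uniformly in $d$. The concave function $s(m+\theta)-\Lambda(s)$ is therefore maximized at some $s=O(\theta/\Var\,\xi)=O(d)$, and
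\[
I(m+\theta)\sim\frac{\theta^2}{2\Var\,\xi}\sim\frac{\varepsilon^4d^3(1+\tau)^2}{2(2+\tau)^2}.
\]
This proves (iv). \qed

\end{document}
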